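\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\td}{\tilde d}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Analysis of the Dual Instrumental Method\\ for Confounded Kernelized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variables can remove the bias that arises when a hidden variable drives both the contexts and the rewards of a bandit. Gong and Zhang state a $\sqrt{\td/n}$ convergence rate for dual instrumental variable regression in $\td$-dimensional kernel spaces, and deduce a regret bound from it. We give short, self-contained proofs of both bounds. The estimator solves one linear system with a monotone matrix. Two norm inequalities and one use of McDiarmid's inequality then give the rate, for every sample size and confidence level. The rate holds in the supremum norm, so the regret bound follows by summation. One correction is unavoidable. The limit of the estimator is a closed-form function that Gong and Zhang equate with the true reward function. We show that this equality is necessary and sufficient for their convergence claim, and that their numbered assumptions alone do not imply it.
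\end{abstract}

\section{Introduction}

In a confounded contextual bandit the reward noise is correlated with the context, so regressing rewards on contexts and actions gives a biased estimate. Gong and Zhang \cite{GZ} (see also \cite{GZ23}) use the dual instrumental variable (IV) estimator of Muandet et al.\ \cite{dualIV} instead. Their central result, Theorem~3.1 of \cite{GZ}, is a finite-sample rate for this estimator in finite-dimensional reproducing kernel Hilbert spaces (RKHSs). Their Theorem~4.1 turns it into a regret bound.

Their proof of the rate treats the two players of a minimax problem separately. It uses four risk identities, two lemmas on covariance operators, an intermediate estimator, and two applications of an imported fast-rate theorem for regularized least squares. Their regret proof imports the inductive analysis of Simchi-Levi and Xu \cite{SX}. We show that these tools can all be removed.

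\paragraph{Contributions.}
First, we prove the rate by keeping both players in a single linear system (Theorem~\ref{thm:rate}). The only outside result used is McDiarmid's inequality. The estimator and its regularization are unchanged, the constant is explicit, and the norm is stronger than in \cite{GZ}. Second, the stronger norm reduces the regret bound to a one-round inequality (Theorem~\ref{thm:regret}). Third, we settle what is being estimated. In \cite{GZ} the symbol $f^*$ denotes both the structural function and the closed form in equation~(6) of that paper. For the closed form, we prove the rate with no added hypothesis. For the structural function, the rate holds exactly when the two coincide (Corollary~\ref{cor:iff}). Without that equality both theorems of \cite{GZ} are false as literally stated (Proposition~\ref{prop:counter}), so no proof can dispense with it. We do not treat the minimax lower bounds or the infinite-dimensional extension of \cite{GZ}.

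\subsection{Related Works}

\emph{Instrumental Variable Regression.}
The estimator and its closed form come from \cite{dualIV}. Its authors caution that a dual function which depends on the outcome is not a valid instrument, and they point to the formulation of Liao et al.\ \cite{Liao}, whose dual function depends on the instrument alone. Our counterexample makes this caution concrete.

\emph{Perturbed Linear Systems.}
Changing one sign makes the optimality system of a saddle function monotone. This device is classical \cite{Rock,BGL}. Pires and Szepesv\'ari \cite{PS} study penalized solutions of noisy linear systems by first proving a deterministic bound and then inserting concentration estimates, and we follow that plan. Regularized empirical saddle points are analyzed through stability in \cite{ZHWZ}. Our contribution is to observe that monotonicity and invertibility alone give the rate of \cite{GZ}.

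\emph{Instrumental Variable in Bandits.}
Zhang, Chen and Singh \cite{ZCS} and Della Vecchia and Basu \cite{DB} obtain $\tilde{\mathcal O}(\sqrt T)$ regret for endogenous linear bandits. They analyze other algorithms, based on two-stage least squares and confidence sets.

\emph{Inverse Gap Weighting.}
The sampling rule originates with Abe and Long \cite{AL} and was developed in \cite{FR,SX}. Qin and Zhang \cite{QZ} give a general analysis that works context by context. Bounding regret directly by parameter error, as we do, is the usual approach to greedy algorithms with diverse contexts \cite{BBK,Kannan}.

\paragraph{Overview.}
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:methods} sets up the linear system and states the rate, and Section~\ref{sec:regret} states the regret bound. All proofs are in the appendices. The two main ones are Appendices~\ref{app:rate} and~\ref{app:upper}, and they use nothing from the other appendices.

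\paragraph{Notations.}
We write $\norm{\cdot}$ for Hilbert and operator norms, $\norm{\cdot}_{\rm HS}$ for the Hilbert--Schmidt norm, and $A^*$ for the adjoint of $A$. The operator $p\otimes q$ sends $v$ to $\langle q,v\rangle p$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Contextual Bandit With A Latent Confounder}

The triples $(c_t,z_t,e_t)$ of context, instrument and bounded noise are i.i.d. In round $t$ the learner sees $(c_t,z_t)$, picks one of $K$ actions $a_t$, and receives
\[
y_t=f^*(c_t,a_t)+e_t .
\]
The noise may depend on the context. If the action set varies, we regard it as part of the context. Let $\mathcal F_t$ be the history through round $t$, and put
\[
\Delta(c,a)=\max_{a'}f^*(c,a')-f^*(c,a),\qquad
\Reg(T)=\sum_{t=1}^T\E[\Delta(c_t,a_t)\mid\mathcal F_{t-1}].
\]
We will also bound $\E\,\Reg(T)$ and the realized sum $\sum_t\Delta(c_t,a_t)$.

\subsection{Instrumental Variable Regression}

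In the regression problem we observe $n$ i.i.d.\ copies of $(X,Y,Z)$, where
\[
Y=f^*(X)+E,\qquad \E[E\mid Z]=0.
\]
A fixed sampling policy $p(a\mid c)$ produces such data, with $X=(c,a)$. Throughout, $f^*$ means the structural function in this equation.

\section{Methods}\label{sec:methods}

\subsection{Dual Formulation}

Let $\cH$ and $\cU$ be RKHSs of dimension at most $\td$, consisting of functions of $x$ and of $w=(y,z)$ respectively. Denote their kernels by $k,l$ and their feature maps by $\phi,\varphi$. For $\lambda_1,\lambda_2>0$, the dual IV estimator $\hat f$ is the first component of the solution $\hat v=(\hat f,\hat u)$ of
\begin{equation}\label{eq:saddle}
\min_{f\in\cH}\max_{u\in\cU}\
\frac1n\sum_{i=1}^n\Big[(f(X_i)-Y_i)\,u(Y_i,Z_i)-\tfrac12u(Y_i,Z_i)^2\Big]
+\frac{\lambda_2}{2}\norm f^2-\frac{\lambda_1}{2}\norm u^2 .
\end{equation}

\paragraph{RKHS.}
Abbreviate $\phi=\phi(X)$ and $\varphi=\varphi(Y,Z)$, and set
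\[
A=\E[\varphi\otimes\phi],\qquad C=\E[\varphi\otimes\varphi],\qquad r=\E[Y\varphi].
\]
In \cite{GZ}, $A$ and $C$ are called $\mathfrak C_{YZX}$ and $\mathfrak C_{YZ}$. We use two assumptions.

\begin{assumption}[Boundedness]\label{as:bdd}
$k(x,x)\le\kappa$ and $l(w,w)\le\kappa$ for all $x,w$, and $|Y|\le B$.
\end{assumption}

\begin{assumption}[Invertibility]\label{as:inv}
$C$ and $A^*C^{-1}A$ are invertible.
\end{assumption}

Both hold in \cite{GZ}. The first follows from continuity of the kernels on compact sets, $f^*\in\cH$ and bounded noise. The second is Assumption~3.2 there.

On $\cH\oplus\cU$ define
\[
S=\begin{pmatrix}0&A^*\\-A&C\end{pmatrix},\qquad
b=\begin{pmatrix}0\\-r\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}\lambda_2I&0\\0&\lambda_1I\end{pmatrix}.
\]
Hats on $A,C,r,S,b$ denote the corresponding sample averages. The objective in \eqref{eq:saddle} is strongly convex in $f$ and strongly concave in $u$. Its saddle point is therefore determined by $\hat A^*\hat u+\lambda_2\hat f=0$ and $\hat A\hat f-\hat r=(\hat C+\lambda_1I)\hat u$. These equations and their population version read
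\begin{equation}\label{eq:system}
(\hat S+\Lambda)\hat v=\hat b,\qquad Sv^\circ=b .
\end{equation}
The proof rests on two facts. First, $S$ is invertible, because $C$ and its Schur complement $A^*C^{-1}A$ are. Elimination shows that the first component of $v^\circ$ is
\begin{equation}\label{eq:closed}
f^\circ=(A^*C^{-1}A)^{-1}A^*C^{-1}r ,
\end{equation}
the closed form in equation~(6) of \cite{GZ}. Second, $\hat S$ is monotone for every sample, because its off-diagonal blocks cancel:
\begin{equation}\label{eq:mono}
\langle v,\hat Sv\rangle=\langle u,\hat Cu\rangle\ge0\qquad\text{for all }v=(f,u).
\end{equation}

\paragraph{Concentration Inequalities.}
Fix $s\ge\norm{S^{-1}}$ and put
\[
R=\sqrt{3\kappa^2+B^2\kappa},\qquad G=s(1+sR).
\]

\begin{theorem}\label{thm:rate}
Suppose Assumptions~\ref{as:bdd} and~\ref{as:inv} hold, and fix $0<\eta_-\le\eta_+$. Let $n\ge1$ and $\tau>0$, and let $\eta_-\sqrt{\td\tau/n}\le\lambda_i\le\eta_+\sqrt{\td\tau/n}$ for $i=1,2$. With probability at least $1-2e^{-\tau}$,
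\[
\norm{\hat f-f^\circ}_{L^2(\mathbb P_X)}\le\norm{\hat f-f^\circ}_\infty\le\sqrt{\frac{M\td\tau}{n}},
\qquad M=\frac{4\kappa G^2(3R+\eta_+)^4}{\eta_-^2}.
\]
\end{theorem}

Like the constant produced by the proof in \cite{GZ}, our $M$ depends on the spaces and on the law of the data through an inverse operator norm. In both papers that norm may grow with the dimension.

\begin{corollary}\label{cor:iff}
In the same setting let $f^*\in\cH$. The following are equivalent.
\begin{enumerate}
\item[(i)] $f^\circ=f^*$, as equation~(6) of \cite{GZ} asserts.
\item[(ii)] The conclusion of Theorem~3.1 of \cite{GZ} holds: there is $M$ such that, for all $n$ and all $\tau,\delta>0$, with probability at least $1-2e^{-\tau}-e^{-\delta}$,
\[
\norm{\hat f-f^*}_{L^2(\mathbb P_X)}\le\sqrt{M\td(\tau+\delta)/n}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The derivation of (i) in \cite{GZ} replaces $\E\big[\E[f(X)\mid Z]\,u(Y,Z)\big]$ by $\E[f(X)u(Y,Z)]$. This is valid if $\E[f(X)\mid Y,Z]=\E[f(X)\mid Z]$, but not in general. Proposition~\ref{prop:ident} confirms (i) in that case, under the realizability assumption of \cite{GZ}. It also shows that the learner can secure (i) under arbitrary confounding by using a kernel $l$ that ignores $y$ and satisfies Assumption~\ref{as:inv}.
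\end{remark}

\subsection{The Bandit Algorithm}\label{sec:alg}

We analyze Algorithm~1 of \cite{GZ} without change. Its inputs are $\delta\in(0,1)$ and $\eta,\eta_1,\eta_2>0$. Epoch $m$ ends at round $2^m$. Set $\hat f_1=0$ and $\gamma_1=1$. For $m\ge2$, let $n_m$ be the length of epoch $m-1$. Compute $\hat f_m$ from \eqref{eq:saddle} on the data of that epoch, with $\lambda_i=\eta_i\sqrt{\td/n_m}$, and set
\[
L_m=\log(2m^2/\delta),\qquad \gamma_m=\sqrt{\frac{\eta Kn_m}{\td L_m}} .
\]
Let $\hat\Delta_m(c,a)=\max_{a'}\hat f_m(c,a')-\hat f_m(c,a)$. The greedy action is a maximizer of $\hat f_m(c,\cdot)$, with ties broken by a fixed rule. During epoch $m$, every other action is drawn with probability
\[
p_m(a\mid c)=\frac1{K+\gamma_m\hat\Delta_m(c,a)},
\]
and the greedy action takes the remaining mass. Each term of the following sum is at most $1/\gamma_m$, so
\begin{equation}\label{eq:igw}
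\sum_ap_m(a\mid c)\,\hat\Delta_m(c,a)\le K/\gamma_m .
\end{equation}

\section{Regret Analysis}\label{sec:regret}

\paragraph{Regret Upper Bound.}
The law of $(X,Y,Z)$ now depends on the policy, and so do $S$ and $f^\circ$. Gong and Zhang tune $\eta$ against one constant $M$ that serves in all epochs. Their $M$ contains the factor $\alpha=\norm{(A^*A)^{-1}A^*}$. When both spaces have dimension $\td$, as in their theorem, $\alpha=\norm{A^{-1}}$ and
\begin{equation}\label{eq:Sinv}
S^{-1}=\begin{pmatrix}A^{-1}C(A^*)^{-1}&-A^{-1}\\(A^*)^{-1}&0\end{pmatrix},
\qquad \norm{S^{-1}}\le\alpha+\kappa\alpha^2 .
\end{equation}
A common bound on $\alpha$ thus gives a common $s$, and we state the hypothesis in that form.

\begin{theorem}\label{thm:regret}
Suppose that under each policy $p_m$ used by the algorithm, Assumptions~\ref{as:bdd} and~\ref{as:inv} hold, $\norm{S^{-1}}\le s$ and $f^\circ=f^*$. For $T\ge2$ put
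\[
D=2\sqrt\kappa\max\{1,\norm{f^*}\},\qquad \eta_+=\max\{\eta_1,\eta_2\},\qquad
L=\log\big(2\lceil\log_2T\rceil^2/\delta\big).
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
\Reg(T)\le2D+4\Big(\sqrt{K/\eta}+2DG(3R+\eta_+)\Big)\sqrt{\td\,TL}
\end{equation}
and $\sum_{t\le T}\Delta(c_t,a_t)\le\Reg(T)+D\sqrt{T\log(2/\delta)/2}$. The right side of \eqref{eq:regret} also bounds $\E\,\Reg(T)$.
\end{theorem}

This is the bound $\mathcal O\big(\sqrt{KT\td\log(2\log^2(T)/\delta)}+\sqrt{T\log(2/\delta)}\big)$ of Theorem~4.1 in \cite{GZ}. It holds for every $\eta>0$, so the learner need not know $M$.

The hypotheses allow confounding. For example, let $Z,E$ be independent uniform signs, $c=2Z+E$, $a\in\{1,2\}$, $\phi=ac$, $\varphi=z$ and $f^*\in\cH$. Under every policy, $C=1$, $A=\E[a(2+EZ)]\ge1$ and $f^\circ=f^*$.

The tuning hypothesis of \cite{GZ} could also be read as granting only an $L^2$ error bound in each epoch, with no bound on $\alpha$. Appendix~\ref{app:ext} derives the same regret order under that reading.

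\paragraph{Regret Lower Bound Without Identification.}
The equality $f^\circ=f^*$ cannot be dropped from either result.

\begin{proposition}\label{prop:counter}
There is a two-armed instance with $\dim\cH=\dim\cU=3$ that satisfies, under every policy, the three instrument conditions and Assumptions~3.1--3.3 of \cite{GZ}, with a common bound on $\norm{S^{-1}}$, and has the following properties.
\begin{enumerate}
\item[(i)] $f^\circ\ne f^*$ under every policy.
\item[(ii)] For every choice of $\delta,\eta,\eta_1,\eta_2$ there is $T_0$ such that, with probability at least $1-\delta/2$, the algorithm has $\Reg(T)\ge(T-T_0)/2$ for all $T$.
\end{enumerate}
\end{proposition}

\section{Future Directions}

Uniform invertibility is a strong requirement in a bandit, because nearly greedy policies may stop exciting some directions of $\cH$. It would be useful to know when the $L^2$ bounds of Appendix~\ref{app:ext} survive such degeneration. In infinite dimensions $S$ is compact and has no bounded inverse, so a source condition would have to take the place of $s$.

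\appendix

\section{Dual Method}

\begin{proposition}\label{prop:ident}
Suppose Assumptions~\ref{as:bdd} and~\ref{as:inv} hold and $f^*\in\cH$. Each of the following implies $f^\circ=f^*$.
\begin{enumerate}
\item[(a)] The feature map $\varphi(y,z)$ does not depend on $y$.
\item[(b)] The function $u^*(y,z)=\E[f^*(X)\mid Z=z]-y$ lies in $\cU$, and $\E[f(X)\mid Y,Z]=\E[f(X)\mid Z]$ for all $f\in\cH$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), $r-Af^*=\E[E\varphi]=0$, and \eqref{eq:closed} gives the claim. In case (b), $\E[u^*(Y,Z)\mid Z]=0$. Hence, for all $f\in\cH$,
\[
\langle f,A^*u^*\rangle=\E\big[\E[f(X)\mid Z]\,u^*(Y,Z)\big]=0 .
\]
Also $Cu^*-Af^*+r=\E\big[(\E[f^*(X)\mid Z]-f^*(X))\varphi\big]=0$. Thus $(f^*,u^*)$ is the unique solution of $Sv=b$.
\end{proof}

\section{Concentration Inequalities}\label{app:rate}

Put
\[
\varepsilon=\big(\norm{\hat S-S}_{\rm HS}^2+\norm{\hat b-b}^2\big)^{1/2},\qquad
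\lambda=\min\{\lambda_1,\lambda_2\},\qquad \xi=\varepsilon+\max\{\lambda_1,\lambda_2\}.
\]

\begin{lemma}\label{lem:key}
For every sample, the error $h=\hat v-v^\circ$ satisfies
\[
\norm h\le2G\xi^2/\lambda\qquad\text{and}\qquad\min\{1,\norm h\}\le2G\xi .
\]
\end{lemma}

\begin{proof}
Let $P=\hat S+\Lambda-S$, so that $\norm P\le\xi$. By \eqref{eq:system},
\[
g:=(\hat S+\Lambda)h=\hat b-b-Pv^\circ .
\]
Since $\norm{v^\circ}\le s\norm b\le sR$, we have $s\norm g\le G\xi$. Monotonicity \eqref{eq:mono} gives $\lambda\norm h^2\le\langle h,g\rangle$, and invertibility gives $h=S^{-1}(g-Ph)$. Therefore
\[
\norm h\le\norm g/\lambda,\qquad \norm h\le s\norm g+s\xi\norm h .
\]
Insert the first inequality into the right side of the second. This yields $\norm h\le G\xi(1+\xi/\lambda)\le2G\xi^2/\lambda$. As $s\le G$, the second inequality alone gives $\norm h/(1+\norm h)\le G\xi$, and the left side is at least $\frac12\min\{1,\norm h\}$.
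\end{proof}

To bound $\varepsilon$ we use McDiarmid's inequality \cite{McD}: if a function $F$ of $n$ independent variables changes by at most $\beta$ when one variable changes, then $\mathbb P(F>\E F+\beta\sqrt{n\tau/2})\le e^{-\tau}$.

The pair $(\hat S,\hat b)$ is an average of $n$ i.i.d.\ vectors with mean $(S,b)$. In the Euclidean norm that defines $\varepsilon$, each has squared length
\[
2\norm\phi^2\norm\varphi^2+\norm\varphi^4+Y^2\norm\varphi^2\le R^2 .
\]
Variances add, so $\E\varepsilon^2\le R^2/n$. Changing one observation changes $\varepsilon$ by at most $2R/n$. Since $1+\sqrt{2\tau}\le3\sqrt\tau$ for $\tau\ge\frac12$, we obtain
\begin{equation}\label{eq:conc}
\E\varepsilon\le R/\sqrt n,\qquad
\mathbb P\big(\varepsilon>3R\sqrt{\tau/n}\big)\le e^{-\tau}\quad(\tau\ge\tfrac12).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $\tau<\frac12$, then $1-2e^{-\tau}<0$ and there is nothing to prove. Otherwise \eqref{eq:conc} gives $\xi\le(3R+\eta_+)\sqrt{\td\tau/n}$ with probability at least $1-e^{-\tau}$. On that event, the reproducing property and Lemma~\ref{lem:key} give
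\[
\norm{\hat f-f^\circ}_\infty\le\sqrt\kappa\,\norm h\le\frac{2\sqrt\kappa\,G(3R+\eta_+)^2}{\eta_-}\sqrt{\frac{\td\tau}{n}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Theorem~\ref{thm:rate} shows that (i) implies (ii). Conversely, assume (ii) and take $\tau=\delta=2$. Since $5e^{-2}<1$, the events in (ii) and in Theorem~\ref{thm:rate} intersect for every $n$. The triangle inequality and $n\to\infty$ give $(f^\circ-f^*)(X)=0$ almost surely. Hence $A(f^\circ-f^*)=0$, and $A$ is injective by Assumption~\ref{as:inv}.
\end{proof}

\section{Regret Analysis}

\subsection{Regret upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Each round of epoch $m$ contributes $\rho_m=\E_c\sum_ap_m(a\mid c)\Delta(c,a)$ to $\Reg(T)$, where $\E_c$ averages over a fresh context. We have both $\Delta\le D$ and $\Delta\le\hat\Delta_m+2\norm{\hat f_m-f^*}_\infty$. Hence
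\[
\Delta\le\hat\Delta_m+D\min\{1,\norm{\hat f_m-f^*}\}.
\]
Let $m\ge2$. Given the history before epoch $m-1$, the data of that epoch are i.i.d.\ under the policy $p_{m-1}$. Let $\varepsilon_m$ be the value of $\varepsilon$ for these data. By \eqref{eq:igw} and Lemma~\ref{lem:key},
\begin{equation}\label{eq:round}
\rho_m\le K/\gamma_m+2DG\Big(\varepsilon_m+\eta_+\sqrt{\td/n_m}\Big).
\end{equation}
Apply \eqref{eq:conc} conditionally, with $\tau=L_m>1$. Outside an event of probability at most $\sum_{m\ge2}\delta/(2m^2)\le\delta/2$,
\begin{equation}\label{eq:good}
\varepsilon_m\le3R\sqrt{L_m/n_m}\qquad\text{for all }m\ge2 ,
\end{equation}
and then $\rho_m\le\big(\sqrt{K/\eta}+2DG(3R+\eta_+)\big)\sqrt{\td L_m/n_m}$. A round $t\le T$ in epoch $m\ge2$ has $n_m\ge2^{m-2}\ge t/4$ and $L_m\le L$. The first epoch costs at most $2D$, and $\sum_{t\le T}(t/4)^{-1/2}\le4\sqrt T$. This proves \eqref{eq:regret}. Taking expectations in \eqref{eq:round} and using $\E\varepsilon_m\le R/\sqrt{n_m}$ proves the same bound for $\E\,\Reg(T)$.

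For the realized sum we use the Azuma--Hoeffding inequality (see \cite{McD}): for adapted $W_t\in[0,D]$, the sum $\sum_{t\le T}(W_t-\E[W_t\mid\mathcal F_{t-1}])$ exceeds $D\sqrt{T\tau/2}$ with probability at most $e^{-\tau}$. Take $W_t=\Delta(c_t,a_t)$ and $\tau=\log(2/\delta)$.
\end{proof}

\subsection{Regret lower bound without identification}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $Z,V$ be independent uniform signs, and set
\[
c=(Z,V),\qquad a\in\{1,2\},\qquad E=3V,\qquad f^*(c,a)=-aV,\qquad Y=(3-a)V .
\]
Use the kernels with feature vectors $\phi=(1,Z,aV)$ and $\varphi=(1,Z,Y)$, where $y$ ranges over $[-2,2]$. They are continuous on compact sets. The instrument conditions hold because $Z$ is a coordinate of $X$, $Y$ is a function of $(X,E)$, and $Z$ is independent of $E$. Clearly $f^*\in\cH$. Every function of a sign is affine, so $\E[f(X)\mid Z=z]-y$ lies in $\cU$ for all $f\in\cH$. This is the realizability assumption of \cite{GZ}.

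Fix any policy, and let $q=(\E Y)^2+(\E[ZY])^2=\E\big[\E[Y\mid Z]^2\big]$. Given $Z$, the variable $Y$ lies in $[1,2]$ or in $[-2,-1]$, each with probability $\frac12$. So $q\le\frac14$ and $\E Y^2\ge1$. Moreover $aVY=a(3-a)=2$ and $aV=3V-Y$. Therefore
\[
A=\begin{pmatrix}1&0&-\E Y\\0&1&-\E[ZY]\\\E Y&\E[ZY]&2\end{pmatrix},\qquad
r=\begin{pmatrix}\E Y\\\E[ZY]\\\E Y^2\end{pmatrix},
\]
and $C$ is $A$ with its last column replaced by $r$. Thus $\det A=2+q\ge2$ and $\det C=\E Y^2-q\ge\frac34$, which proves invertibility. The entries of $A$ are bounded by $2$, so $\norm{A^{-1}}$ is bounded over all policies. By \eqref{eq:Sinv}, so is $\norm{S^{-1}}$.

By Cramer's rule, the coefficient of $aV$ in $f^\circ=A^{-1}r$ is $\det C/\det A\ge\frac13$. In $f^*$ it is $-1$. This proves (i).

The probability bound for \eqref{eq:good} did not use $f^\circ=f^*$. On that event, Lemma~\ref{lem:key} gives a deterministic $m_0$ such that $\norm{\hat f_m-f^\circ}<\frac13$ for all $m>m_0$, where $f^\circ$ is taken under $p_{m-1}$. The coefficient of $aV$ in $\hat f_m$ is then positive, so the greedy action is the wrong one in every context. It has gap $1$ and is played with probability at least $\frac12$. This proves (ii) with $T_0=2^{m_0}$.
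\end{proof}

\subsection{Extensions}\label{app:ext}

The regret proof in \cite{GZ} works on the event that, for all $m\ge2$,
\begin{equation}\label{eq:L2}
\E_c\sum_ap_{m-1}(a\mid c)\,(\hat f_m-f^*)^2(c,a)\le QK/\gamma_m^2 ,
\end{equation}
with $Q=\frac14$. That such a bound controls regret is a result of Simchi-Levi and Xu \cite{SX}. We give a direct proof, which condenses their induction to one scalar recursion by working at a fixed context, as in \cite{QZ}. It is not needed for Theorems~\ref{thm:rate} and~\ref{thm:regret}.

\begin{proposition}
If \eqref{eq:L2} holds for all $m\ge2$, then $\Reg(T)\le2D+40(1+2Q)\sqrt{K\td\,TL/\eta}$.
\end{proposition}

\begin{proof}
The policy $p_1$ is uniform whatever $\gamma_1$ is, so we may set $\gamma_1=\gamma_2$. For $m\ge2$, both $n_{m+1}/n_m$ and $L_{m+1}/L_m$ lie in $[1,2]$. Hence $\gamma_{m+1}/\gamma_m\in[1/\sqrt2,\sqrt2]$ for all $m\ge1$.

Fix a context and omit it from the notation. Let
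\[
\zeta_m(a)=|\hat f_m(a)-f^*(a)|,\qquad \omega_m=\max_a\big(\zeta_m(a)-\tfrac12\Delta(a)\big)\ge0 .
\]
Every action has $\hat f_m(a)\le\max f^*+\omega_m$, and an optimal action has $\hat f_m(a)\ge\max f^*-\omega_m$. So $|\max\hat f_m-\max f^*|\le\omega_m$, and
\begin{equation}\label{eq:gaps}
|\hat\Delta_m(a)-\Delta(a)|\le\tfrac12\Delta(a)+2\omega_m .
\end{equation}
Every action, including the greedy one, satisfies $1/p_m(a)\le K+\gamma_m\hat\Delta_m(a)$. By the AM--GM inequality,
\[
\zeta_{m+1}(a)\le\frac1{4\gamma_mp_m(a)}+\gamma_mp_m(a)\zeta_{m+1}(a)^2
\le\frac{K}{4\gamma_m}+\frac{\hat\Delta_m(a)}4+\gamma_m\sum_{a'}p_m(a')\zeta_{m+1}(a')^2 .
\]
By \eqref{eq:gaps}, $\hat\Delta_m(a)/4\le\Delta(a)/2+\omega_m/2$. Therefore
\[
\omega_{m+1}\le\frac{\omega_m}2+\frac K{4\gamma_m}+\gamma_m\sum_ap_m(a)\zeta_{m+1}(a)^2 .
\]
For $m=1$ the term $\omega_1/2$ can be omitted, since $\hat\Delta_1=0$. Put $\theta_1=0$ and $\theta_m=\gamma_m\E_c\,\omega_m/K$ for $m\ge2$. Averaging over the context and using \eqref{eq:L2} gives
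\[
\theta_{m+1}\le\theta_m/\sqrt2+\sqrt2\,(Q+\tfrac14),
\]
so $\theta_m\le5Q+2$ for all $m$. Finally, \eqref{eq:gaps} gives $\Delta\le2\hat\Delta_m+4\omega_m$. With \eqref{eq:igw}, this yields $\rho_m\le10(1+2Q)K/\gamma_m$ for $m\ge2$. Sum over the rounds as in Appendix~\ref{app:upper}.
\end{proof}

\end{document}
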